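# Anisotropic Higher-Order TV Denoising – Generalized Total Variation Outperforms Infimal Convolution on Piecewise Smooth Block Images

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, the worst-case mean squared error of three denoising models: the ROF model, the infimal convolution of first- and second-order total variation (ICTV), and second-order generalized total variation (GTV). We consider the discrete anisotropic models on $N$ pixels, with Gaussian white noise of fixed variance and the best data-independent parameters. The images are bounded together with two derivatives on each block of an unknown axis-parallel partition into macroscopic blocks.

The error is of order $N^{-9/14}$ for GTV and of order $N^{-1/2}$ for both ICTV and ROF. Thus GTV improves on ROF by a power of $N$, whereas no choice of weights allows ICTV to do so. The lower bound for ICTV already holds for piecewise affine images whose contrast varies along an edge. On a diagonal edge, none of the three models improves on $N^{-1/2}$.

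**Keywords** Total Generalized Variation, Infimal Convolution, Staircasing, Error Estimates, Lower Bounds

## 1 Introduction

The denoising model of Rudin, Osher and Fatemi (cf. [ROF92]) keeps the edges of an image but turns noisy slopes into staircases. The two standard remedies are the infimal convolution ICTV (cf. [CL97]) and the total generalized variation (cf. [BKP10, SST11]), which we call GTV. All three methods compute
$$\hat u=\arg\min_v\Big\{\tfrac12\|v-f\|^2+R(v)\Big\}\tag{1.1}$$
from noisy data $f$, with $R=\alpha\,\mathrm{TV}$, $R=\alpha\,\mathrm{ICTV}_\beta$ or $R=\alpha\,\mathrm{GTV}_\beta$.

Benning, Brune, Burger and Müller [BBBM13] compared the anisotropic versions of these models. They showed that ICTV and GTV coincide in one dimension, and that the three seminorms are equivalent on functions with vanishing zeroth and first moments. Neither fact gives a reason to prefer one model. However, a formal computation for an affine function on a square led them to predict that ICTV retains staircasing where the height of a jump varies along an edge, while GTV does not. Their experiments support this prediction. They also found the weighting of the two orders to be delicate.

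This leaves open how much accuracy the second-order term gains, and whether a well-tuned ICTV can match GTV. We answer both questions for images on $N$ pixels that are smooth on axis-parallel blocks, observed in Gaussian noise of fixed variance. For the worst-case mean squared error $\mathcal R$ with the best data-independent parameters, defined in Section 2.2, we prove
$$N^{-9/14}\lesssim \mathcal R_{\rm GTV}\lesssim N^{-9/14}(\log N)^4,\tag{1.2}$$
$$N^{-1/2}(\log N)^{-40}\lesssim \mathcal R_{\rm ICTV},\ \mathcal R_{\rm ROF}\lesssim N^{-1/2}(\log N)^3 .\tag{1.3}$$
ICTV does satisfy the upper bound in (1.2) on sums of a blockwise constant image and a globally smooth image. Its failure is therefore tied to varying contrast, as predicted in [BBBM13]. The exponent $9/14$ is slightly smaller than the optimal exponent $2/3$ for smooth images without edges (cf. [Sto82]). It results from a conflict between three requirements on the two weights.

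Structural results on higher-order models include exact one-dimensional solutions (cf. [PB15, PS15]) and properties of jump sets (cf. [Val14, CŁ23]). The closest error estimates concern penalties of a single order. For ROF the upper bound $N^{-1/2}$, up to logarithms, is due to Hütter and Rigollet [HR16]. For images that are constant on rectangles, the rate $N^{-3/4}$ was established by Chatterjee and Goswami [CG21] for constrained TV and by Zhang [Zha26] for the penalized model. These two works exhibit the fluctuations along edges which also enter (1.2). Pure higher-order penalties are analyzed in [SWHT21], on classes that do not allow macroscopic edges of fixed contrast. We are not aware of an earlier separation of the rates of ICTV and GTV.

Section 2 introduces the models and two tools based on duality. We then prove the upper bounds in Section 3. In Section 4 we derive the restrictions that an edge imposes on the weights and deduce the lower bound for GTV. Section 5 contains the main step, the lower bound for ICTV.

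## 2 Discrete Higher-Order TV Functionals and their Dual Fields

We first write the three models in a common form. Afterwards we show how dual fields yield error estimates, and how most of the noise can be absorbed into such fields.

### 2.1 The Three Models

Let $\Omega=\{1,\dots,n\}^2$, $N=n^2$ and $L=\log n$. Inner products and norms are unnormalized, and $\|\cdot\|$ is the Euclidean norm. Let $\iota_1,\iota_2$ be the unit vectors. A *row* is a line in direction $\iota_1$ and a *column* is a line in direction $\iota_2$.

A *bond* is a pair $(x,x+\iota_i)$ of pixels in $\Omega$. A *field* $p=(p_1,p_2)$ assigns a value $p_i(x)$ to each bond. Forward differences $D_i$ are taken wherever they are defined, so that $Du=(D_1u,D_2u)$ is a field. The adjoint of $D$ is
$$D^Tp(x)=\sum_{i}\big(p_i(x-\iota_i)-p_i(x)\big),$$
where missing bonds count as zero. We set
$$\mathrm{TV}(u)=\|Du\|_1,\qquad \|\mathcal Ew\|_1=\|D_1w_1\|_1+\|D_2w_2\|_1+\|D_2w_1+D_1w_2\|_1,$$
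and $\mathrm{TV}^2(z)=\|\mathcal EDz\|_1=\mathrm{TV}(D_1z)+\mathrm{TV}(D_2z)$.

For $\alpha,\beta>0$ and $\gamma=\alpha\beta$ the regularizers are
$$R(u)=\min_{w\in W}\ \alpha\|Du-w\|_1+\gamma\|\mathcal Ew\|_1 .\tag{2.1}$$
Here $W=\{0\}$ for ROF, $W$ is the space of gradients $Dz$ for ICTV, and $W$ is the space of all fields for GTV. In all cases $R\le\alpha\mathrm{TV}$.

For ROF the value of $\gamma$ is irrelevant, and we put $\gamma=\alpha n$. With this convention all three models satisfy
$$R(\varphi)\le\gamma\,\mathrm{TV}^2(\varphi)\tag{2.2}$$
whenever $D_1\varphi$ has a zero in every row and $D_2\varphi$ has a zero in every column.

Let $\hat u$ solve (1.1), and let $\hat w$ attain the minimum in $R(\hat u)$. Optimality and homogeneity give
$$\langle f-\hat u,\varphi\rangle\le R(\varphi)\quad\text{for all }\varphi,\qquad \langle f-\hat u,\hat u\rangle=R(\hat u).\tag{2.3}$$
Varying $\hat u$ with $\hat w$ fixed, we also obtain a field $\hat p$ with
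$$f-\hat u=D^T\hat p,\qquad|\hat p|\le\alpha,\qquad \hat p=\alpha\ \text{ on all bonds where }D\hat u>\hat w.\tag{2.4}$$

### 2.2 Piecewise Smooth Block Images

Fix $M>0$ and $0<\delta\le10^{-3}$. A *block partition* of $\Omega$ is the product of two partitions of $\{1,\dots,n\}$ into intervals of length at least $\delta n$. Its *interface* $S$ is the set of bonds joining different blocks.

The class $\mathcal C$ consists of all images $u$ for which there is a block partition such that, within each block,
$$|u|\le M,\qquad|D_iu|\le M/n,\qquad|D_iD_ju|\le M/n^2 .$$
This is the scaling obtained by sampling a piecewise $C^2$ function on the unit square. The partition is not known to the method.

The data are $f=u+\eta$, where the entries of $\eta$ are independent standard Gaussians. Any other fixed variance reduces to this case by scaling. We write $e=\hat u-u$ and define, for each model,
$$\mathcal R=\inf_{\alpha,\beta>0}\ \sup_{u\in\mathcal C}\ \frac1N\,\mathbb E\|e\|^2 .$$
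Throughout, $n$ is sufficiently large. The threshold for $n$ and the constants in $c$, $C$, $\lesssim$, $\asymp$ depend only on $M$ and $\delta$. In particular, they do not depend on $\alpha$ or $\beta$.

### 2.3 Admissible Fields

A field $p$ is *admissible* if $|p|\le\alpha$ and $\langle p,w\rangle\le\gamma\|\mathcal Ew\|_1$ for all $w\in W$. By (2.1) it then satisfies $\langle p,D\varphi\rangle\le R(\varphi)$ for all $\varphi$.

Suppose that $p_1$ sums to zero along each row and $p_2$ sums to zero along each column. We then denote by $[p]$ the largest absolute value of the corresponding partial sums. Otherwise we set $[p]=\infty$. Summation by parts gives
$$|\langle p,w\rangle|\le[p]\,\|\mathcal Ew\|_1\quad\text{if }[p]<\infty.\tag{2.5}$$
Thus $|p|\le\alpha$ and $[p]\le\gamma$ imply admissibility for all three models.

The following deterministic estimate is of a standard type (cf. [BO04, OH16]).

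**Lemma 1 (Dual estimate)** *If $p$ is admissible, then*
$$\|e\|^2\le\|\eta-D^Tp\|^2+2\big(R(u)-\langle p,Du\rangle\big).$$

*Proof* By (2.3) and admissibility,
$$\langle\eta-e,e\rangle\ge R(\hat u)-R(u)\ge\langle D^Tp,e\rangle+\langle p,Du\rangle-R(u).$$
Apply Young's inequality to $\langle\eta-D^Tp,e\rangle$. ∎

### 2.4 Decomposition of the Noise

The next construction combines the dyadic transport of [AKT84] with the multiwavelets of [Alp93]. Splitting off a low-dimensional part of the noise follows [DHL17]. A related balance between the two coordinate directions is used in [Zha26].

**Lemma 2 (Noise on a rectangle)** *Let $B\subset\Omega$ be a rectangle of width $a$ and height $b$. Let $X$ be a random array on $B$ with $\mathbb E\exp\langle v,X\rangle\le\exp(\|v\|^2/2)$ for all $v$. Let $\Pi$ be the orthogonal projection onto either the constants or the bilinear functions on $B$. Then $X=\Pi X+D^Tp$, where $p$ is linear in $X$ and supported on the bonds inside $B$. With probability at least $1-n^{-10}$,*
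$$|p_1|\lesssim L^{3/2}\sqrt{a/b},\qquad|p_2|\lesssim L^{3/2}\sqrt{b/a},$$
*and in the bilinear case also*
$$[p]\lesssim L^{3/2}\big(\sqrt{a^3/b}+\sqrt{b^3/a}\big).$$

*Proof* Cut the horizontal side at the points $\lfloor la2^{-j}\rfloor$, $l=0,\dots,2^j$. These partitions are nested, and their nonempty intervals have length comparable to $a_j=\max(a2^{-j},1)$. Let $\Pi^1_j$ project onto the functions that are constant, respectively affine, on each interval. Define $b_j$ and $\Pi^2_j$ in the same way. Then
$$X-\Pi X=\sum_{j\ge0}\Big((\Pi^1_{j+1}-\Pi^1_j)\otimes\Pi^2_{j+1}+\Pi^1_j\otimes(\Pi^2_{j+1}-\Pi^2_j)\Big)X,$$
with $O(L)$ nonzero terms.

Each of the two operators at level $j$ is an orthogonal projection with diagonal entries $O(1/(a_jb_j))$. By a union bound, with probability at least $1-n^{-10}$ all entries of the level-$j$ terms are $O(\sqrt{L/(a_jb_j)})$, simultaneously for all $j$.

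The first term vanishes unless $a2^{-j}>1$, and then $a_j/b_j\le a/b$. It has zero sum on each row segment of level $j$. Hence it equals $D_1^Tp_1^j$, where $p_1^j$ is supported inside these segments and $|p^j_1|\lesssim\sqrt{La_j/b_j}$.

In the bilinear case the first moment on each segment vanishes as well. Then $p_1^j$ has zero sum on each segment, and its partial sums are $O(a\sqrt{La/b})$. We treat the second term in the same way along columns and sum over $j$. ∎

We shall apply the bilinear case to every tile of a partition into rectangles. This gives
$$\eta=\eta_0+D^Tp^\eta,\qquad\mathbb E\|\eta_0\|^2\le4\cdot(\text{number of tiles}).\tag{2.6}$$
The field $p^\eta$ vanishes between tiles, and $[p^\eta]$ is the maximum of its values on the tiles. The bounds of Lemma 2 hold on all tiles with probability at least $1-n^{-8}$.

## 3 Error Estimates

The admissible fields in this section have two parts. The first attains the bound $\alpha$ on the interface and falls off quickly. The second uses the remaining room to absorb the noise.

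### 3.1 Generalized Total Variation

**Theorem 1** *Let $\nu=\lceil n^{1/7}\rceil$, $\alpha=C_0\nu L^{3/2}$ and $\beta=\nu^4$, where $C_0$ is a sufficiently large absolute constant. Consider GTV or ICTV. Let $u$ be any image, and let $w\in W$ satisfy $w=Du$ outside the interface $S$ of a block partition. Then*
$$\mathbb E\|e\|^2\lesssim n^{5/7}\big(L^4+L^{3/2}\|\mathcal Ew\|_1\big).$$

*Proof* For a bond, let $d$ be its distance to the nearest bond of $S$ on the same line. Put $\omega=\min(1,\sqrt{d/\beta})$, with $\omega=1$ if there is no such bond.

*The interface field.* We use a square-root profile, in the spirit of the interpolating vectors of [OvdG20]. With $t=\lfloor\beta/8\rfloor$, define for $l\in\mathbb Z$
$$\varphi(l)=\big(1-\sqrt{|l|/t}\big)_+,\qquad\pi(l)=\varphi(l)-\tfrac12\varphi(l-2t)-\tfrac12\varphi(l+2t).$$
Then $\pi(0)=1$ and $\sum_l\pi(l)=0$. The partial sums of $\pi$ are bounded by $t$, and
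$$\sum_l\big(\pi(l+1)-\pi(l)\big)^2\lesssim L/\beta.$$

Centre a copy of $\pm\pi$ at each bond of $S$, along the line of that bond. Choose the sign of $Du-w$ at the bond, or either sign if this value is zero. The copies have disjoint supports, because $\beta<\delta n$. Since $|S|\lesssim n$, their sum $p^S$ satisfies
$$|p^S|\le1-\omega/2,\qquad[p^S]\le\beta/2,\qquad\|D^Tp^S\|^2\lesssim nL/\beta.\tag{3.1}$$

*The noise field.* We construct a tiling with $O(\nu^5L^2)$ tiles such that, with probability at least $1-n^{-8}$,
$$|p^\eta|\le\alpha\omega/2,\qquad[p^\eta]\le\gamma/2.\tag{3.2}$$
From both ends of each side of a block, remove pairs of intervals of lengths $1,2,4,\dots$ for as long as possible. Keep the remainder as one more interval. This gives $O(L)$ intervals $I$ per side, and the bonds inside $I$ have $d\ge|I|/2$.

Consider a product $I\times J$ of such intervals. On its horizontal bonds,
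$$\alpha\omega\ge\tfrac12C_0L^{3/2}\nu^{-1}\min(|I|,\nu^4)^{1/2},$$
and the analogous bound holds on its vertical bonds. By Lemma 2, for large $C_0$ it suffices to cut $I\times J$ into $O(\nu^5)$ tiles, each of which is a single pixel or has sides $a,b$ with
$$\frac ab\lesssim\frac{\min(|I|,\nu^4)}{\nu^2},\qquad\frac ba\lesssim\frac{\min(|J|,\nu^4)}{\nu^2},\qquad\frac{a^3}b+\frac{b^3}a\lesssim\nu^{10}.\tag{3.3}$$
By symmetry assume $|I|\le|J|$, and recall that $n\le\nu^7$.

1. If $|I|\ge\nu^2$, take $a,b\asymp\min(|I|,\nu^5)$. The number of tiles is $O(n/\nu^2+n^2/\nu^{10})$.
2. If $|I|<\nu^2$ and $|I||J|\ge\nu^4$, take $a=|I|$ and $b\asymp\nu^2$. The number of tiles is $O(n/\nu^2)$. The second condition in (3.3) holds because $|I|\min(|J|,\nu^4)\ge\nu^4$.
3. If $|I||J|<\nu^4$, take single pixels.

The remaining conditions in (3.3) are immediate, which proves (3.2).

*Conclusion.* When (3.2) holds, $p=\alpha p^S+p^\eta$ is admissible and $\langle p,Du-w\rangle=\alpha\|Du-w\|_1$. Hence
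$$R(u)-\langle p,Du\rangle\le2\gamma\|\mathcal Ew\|_1.$$
Lemma 1 and (3.1) give
$$\|e\|^2\lesssim\|\eta_0\|^2+\alpha^2nL/\beta+\gamma\|\mathcal Ew\|_1 .$$
The expectation of the right-hand side is $O(\nu^5L^4+\nu^5L^{3/2}\|\mathcal Ew\|_1)$.

The estimate applies in particular to the error $e_0$ obtained for $\eta=0$. Since $f\mapsto\hat u$ is nonexpansive, we always have $\|e\|\le\|e_0\|+\|\eta\|$. The event on which (3.2) fails therefore contributes $O(\|e_0\|^2+1)$. ∎

**Corollary 1** *We have $\mathcal R_{\rm GTV}\lesssim N^{-9/14}L^4$. The mean squared error of ICTV obeys the same bound on images $u=v+z$, where $v$ is constant on the blocks of a block partition and $\mathrm{TV}^2(z)\lesssim1$.*

*Proof* For $u\in\mathcal C$ take $w=Du$ outside $S$ and $w=0$ on $S$. The entries of $\mathcal Ew$ whose stencil lies in one block are $O(n^{-2})$. The remaining $O(n)$ entries are $O(n^{-1})$. Thus $\|\mathcal Ew\|_1\lesssim1$, and it remains to note that $n^{5/7}/N=N^{-9/14}$. For ICTV take $w=Dz$. ∎

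### 3.2 Total Variation and Infimal Convolution

For ROF the following rate is known (cf. [HR16]). We include a short proof that also covers ICTV.

**Proposition 1** *We have $\mathcal R_{\rm ROF},\mathcal R_{\rm ICTV}\lesssim N^{-1/2}L^3$.*

*Proof* Take $\alpha=C_0L^{3/2}$ and $\beta=n$, and tile each block by rectangles with sides comparable to $\sqrt n$. Build $p^S$ from the profile $(-\frac12,1,-\frac12)$, with the signs of $Du$ on $S$.

With probability at least $1-n^{-8}$ the field $p=\alpha p^S+p^\eta$ is admissible. Since $|Du|\le M/n$ outside $S$, it then satisfies $\alpha\mathrm{TV}(u)-\langle p,Du\rangle\lesssim\alpha n$. Moreover $\mathbb E\|\eta-D^Tp\|^2\lesssim n\alpha^2$. We conclude as in Theorem 1. ∎

## 4 Limitations Caused by Edges

A small $\alpha$ lets the reconstruction follow the noise along an edge. A large $\alpha$ distorts the neighbourhood of the edge unless $\gamma$ is large as well. Finally, a large $\gamma$ removes smooth detail. We now quantify these three effects.

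### 4.1 Restrictions on the Weights

Let $i_0=\lfloor n/2\rfloor$, and let $\chi$ be the indicator function of $\{x_1>i_0\}$.

**Lemma 3 (Necessary conditions)** *Consider any of the three models. Suppose that $|u|\le M$ and $D_1u(i_0,j)\ge M/6$ for all $j$. If $\mathbb E\|e\|^2\le\rho$ with $\sqrt n\le\rho\le n/L$, then*
$$\alpha^2\gtrsim n/\rho,\qquad\gamma\gtrsim n/\sqrt\rho,\qquad\alpha^2\lesssim\rho,\qquad n\alpha^3\lesssim\rho\gamma .$$

*Proof* *Step 1: small weights.* Let $\varphi$ be a unit vector with $R(\varphi)\le4$. By (2.3) we have $|\langle\eta-e,\varphi\rangle|\le4$, and hence $\mathbb E\langle e,\varphi\rangle^2\ge c$. An orthonormal family of such vectors therefore has $O(\rho)$ members. Taking single pixels shows that $\alpha\ge1$.

Next, sample a fixed smooth compactly supported bump on a square of side $t\ge C$, and normalize it. The result has $\mathrm{TV}^2\lesssim1/t$. By (2.2), the choice $t=\lceil C(1+\gamma)\rceil$ gives $\lfloor n/t\rfloor^2\lesssim\rho$. Thus $\gamma\gtrsim n/\sqrt\rho$.

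*Step 2: the dual field is extremal on most of the edge.* Call row $j$ *bad* if $\hat p_1(i_0,j)\ne\alpha$. Let $Z$ be the number of bad rows. We claim that
$$\mathbb EZ\lesssim\rho.\tag{4.1}$$
At most $O(\|e\|^2)$ rows contain a pixel with $|e|>M/24$. In any other bad row, (2.4) gives
$$\hat w_1(i_0,j)\ge D_1\hat u(i_0,j)\ge M/12 .$$
If $\hat w_1\le M/24$ somewhere in this row, the row contributes at least $\gamma M/24$ to $\gamma\|D_1\hat w_1\|_1$. Otherwise it contributes at least $\alpha((n-1)M/24-3M)$ to $\alpha\|D_1\hat u-\hat w_1\|_1$. By Step 1 both quantities are $\gtrsim n/\sqrt\rho$. Consequently
$$Z\lesssim\|e\|^2+R(\hat u)\sqrt\rho/n .$$
By (2.3), $R(\hat u)=\langle\eta,u\rangle+\langle\eta-u,e\rangle-\|e\|^2$. Hence $\mathbb ER(\hat u)\lesssim n\sqrt\rho$, and (4.1) follows.

*Step 3: fluctuations along the edge.* Put $t=\lceil\alpha^2\rceil$, and choose $\lfloor n/t\rfloor$ disjoint segments of $t$ pixels in column $i_0+1$. On a segment that meets no bad row, (2.4) gives $\sum(\eta-e)\ge-2\alpha$.

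If also $\sum\eta\le-3\sqrt t$, then $\sum e\le-\sqrt t$, and so $\sum e^2\ge1$ on the segment. The number of segments with $\sum\eta\le-3\sqrt t$ is therefore at most $Z+\|e\|^2$. Taking expectations yields $\lfloor n/t\rfloor\lesssim\rho$, and hence $\alpha^2\gtrsim n/\rho$.

*Step 4: distortion near the edge.* By (4.1),
$$-\mathbb E\langle e,\chi\rangle=\mathbb E\langle\eta-e,\chi\rangle=\mathbb E\sum_j\hat p_1(i_0,j)\ge\alpha n/2 .$$
The left-hand side is at most $n\sqrt\rho$, so $\alpha^2\le4\rho$.

Now put $t=\lceil8\gamma/\alpha\rceil$. If $t>n/4$, then $\gamma\gtrsim\alpha n$, and so $n\alpha^3\lesssim\alpha^2\gamma\lesssim\rho\gamma$.

Otherwise let $\chi_t=\min(1,(x_1-i_0)_+/t)$. We have $R(\chi_t)\le2\gamma n/t\le\alpha n/4$ and $\|\chi-\chi_t\|^2\le nt$. Applying (2.3) to $\chi_t$ gives
$$\alpha n/2\le\alpha n/4+\sqrt{\rho nt},$$
that is, $n\alpha^2\le16\rho t$. This excludes $t=1$. Hence $t\le16\gamma/\alpha$, and the last assertion follows. ∎

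### 4.2 The Exponent for GTV is Optimal

**Theorem 2** *We have $\mathcal R_{\rm GTV}\gtrsim N^{-9/14}$.*

*Proof* Suppose that some pair of weights gives $\mathbb E\|e\|^2\le\varepsilon n^{5/7}$ on all of $\mathcal C$, where $\varepsilon$ is a small constant. Lemma 3, applied to $M\chi$, yields
$$\alpha\ge n^{1/7},\qquad\gamma\ge n^{5/7}.$$
We exhibit a smooth image that is erased by such weights. Fix a nonzero $\varphi\in C_0^\infty(0,1)$, put $t=\lceil n^{19/28}\rceil$, and define
$$G(x)=c_1n^{5/7}\sum_{1\le l\le n/t-2}\varphi(x_1/t-l),\qquad p=DG,\qquad u=D^Tp .$$
Then
$$|p|\lesssim c_1n^{1/28},\qquad[p]\lesssim c_1n^{5/7},\qquad|D_1^ju|\lesssim c_1n^{5/7}t^{-2-j}\quad(j=0,1,2).$$
For a small constant $c_1$, independent of $\varepsilon$, we thus have $u\in\mathcal C$, $|p|\le\alpha/2$ and $[p]\le\gamma/2$. Furthermore
$$\|u\|^2\asymp n^2\,n^{10/7}t^{-4}\asymp n^{5/7}.$$

Apply (2.6) with tiles whose sides are comparable to $n^{2/3}$. Then $\mathbb E\|\eta_0\|^2\lesssim n^{2/3}$. Since $2/3<5/7$, with probability tending to one the field $p+p^\eta$ is admissible and $\|\eta_0\|\le\|u\|/2$.

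On this event we use Lemma 1, with the zero image in place of $u$ and with $f$ in place of $\eta$. It gives
$$\|\hat u\|\le\|f-D^T(p+p^\eta)\|=\|\eta_0\|,$$
so that $\|e\|\ge\|u\|/2$. Hence $\mathbb E\|e\|^2\ge cn^{5/7}$ with $c$ independent of $\varepsilon$. This is a contradiction for small $\varepsilon$. ∎

### 4.3 Oblique Edges

The restriction to axis-parallel edges cannot be dropped for these anisotropic models.

**Proposition 2** *Let $u=M$ on $\{x_1+x_2>n\}$ and $u=0$ elsewhere. For all three models and all weights, $N^{-1}\mathbb E\|e\|^2\gtrsim N^{-1/2}$.*

*Proof* Suppose that $\mathbb E\|e\|^2\le\rho=\varepsilon n$, where $\varepsilon\le1$ is a constant. Steps 1 and 2 of Lemma 3 remain valid for $\rho\le n$, and they allow the position of the jump to depend on the row. Applied to rows and to columns, they show that the expected number of jump bonds with $\hat p\neq\alpha$ is $O(\rho)$.

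Consider a pixel with $x_1+x_2=n+1$. If both of its incoming bonds carry $\hat p=\alpha$, then $D^T\hat p\ge0$ there, that is, $e\le\eta$. Counting the pixels on this diagonal with $\eta\le-1$ gives $n\lesssim\rho$. This is false for small $\varepsilon$. ∎

## 5 Infimal Convolution on a Ramp

We now show that ICTV retains the error of ROF on an affine ramp surrounded by constant blocks.

On a ramp, a compactly supported perturbation that preserves monotonicity does not change the total variation. The reconstruction can therefore follow the noise at no cost, which is the mechanism behind staircasing. We measure the resulting gain on small cells by a function $\tau$ of the slope. A dual field shows that a reconstruction with small error gains essentially no more than $\tau$ per pixel. An explicit competitor, which also follows the noise on a larger scale, gains strictly more. The value of $\tau$ is never needed.

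### 5.1 The Test Images and a Cell Problem

We fix
$$s=\frac M{2n},\quad\lambda=L^2,\quad\kappa=L^{-3},\quad\mu=L^{26},\quad\ell=\lceil\sqrt n\,L^{-3}\rceil,\quad k=\lceil L^3\rceil .$$
Note that $s\ell^2\asymp L^{-6}$ and $k\ell\asymp\sqrt n$.

Let $I$ be the interval starting at $i_0+1$ whose length is the largest multiple of $k\ell$ not exceeding $n/100$. Put $Q=I\times I$. Let $h$ equal $0$ to the left of $I$, $1$ on $I$, and $2$ to the right of $I$. For $\theta\in[s,2s]^2$ define
$$u_\theta(x)=\frac M5\big(h(x_1)+h(x_2)\big)+\theta\cdot\big(x-(i_0,i_0)\big)\,1_Q(x).\tag{5.1}$$
This image belongs to $\mathcal C$ and has nine blocks. We have $Du_\theta\ge M/6$ on the interface $S$, $Du_\theta=\theta$ on the bonds inside $Q$, and $Du_\theta=0$ on all other bonds. Here $\theta$ also denotes the field with value $\theta_i$ in direction $i$.

Until Section 5.4 we consider ICTV or ROF, and we assume the conclusions of Lemma 3 for $\rho=nL^{-40}$:
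$$\alpha\gtrsim L^{20},\qquad\gamma\gtrsim\sqrt n\,L^{20},\qquad\alpha^2\lesssim nL^{-40},\qquad\alpha^3\lesssim\gamma L^{-40}.\tag{5.2}$$
We shall estimate from both sides the quantity
$$\mathcal V=\max_y\Big\{\langle\eta,y\rangle-\tfrac12\|y\|^2-R(u_\theta+y)+\alpha\mathrm{TV}(u_\theta)\Big\}.\tag{5.3}$$
The maximum is attained at $y=e$.

Divide $Q$ into *cells* $B$ of size $\ell\times\ell$. There are $O(nL^6)$ cells. On $B$, let $\zeta_B$ be $\eta$ minus its mean, provided that this array equals $D^Tp^\circ$ for a field $p^\circ$ inside $B$ with $|p^\circ|\le\lambda/2$. Otherwise put $\zeta_B=0$ and $p^\circ=0$. By Lemma 2 the second case has probability at most $n^{-10}$, so
$$\mathbb E\|\eta1_B-\zeta_B\|^2\lesssim1.\tag{5.4}$$
The arrays $\zeta_B$ are independent and identically distributed, and they are independent of the cell means. Whenever a field in a cell is not uniquely determined, we choose the one of least Euclidean norm.

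For $\theta\in[0,4s]^2$ and an array $y$ on $B$ let
$$F_\theta(y)=\langle\zeta_B,y\rangle-\lambda\sum Dy-(2\alpha-1)\sum(Dy+\theta)_- .$$
The sums run over the bonds inside $B$, and $t_-=\max(-t,0)$. By the minimax theorem,
$$\begin{aligned}\Phi_B(\theta)&:=\max_y\Big\{F_\theta(y)-\frac\mu2\|y\|^2\Big\}\\&\phantom{:}=\min_{0\le m\le2\alpha-1}\Big\{\sum\theta m+\frac1{2\mu}\|\zeta_B+D^T(m-\lambda)\|^2\Big\},\end{aligned}\tag{5.5}$$
where $m$ and $m-\lambda$ are fields on the bonds inside $B$. Thus $\Phi_B$ is concave, and it is nondecreasing in each variable. The choice $m=\lambda-p^\circ$ shows that
$$0\le\Phi_B(\theta)\lesssim\lambda s\ell^2\asymp L^{-4}.\tag{5.6}$$

We put $\tau(\theta)=\ell^{-2}\,\mathbb E\Phi_B(\theta)$. By concavity and (5.6), $\tau$ is $O(\lambda)$-Lipschitz on $[s/2,3s]^2$. Its second differences
$$\Delta_i(\theta)=2\tau(\theta)-\tau(\theta+\kappa s\iota_i)-\tau(\theta-\kappa s\iota_i)$$
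are nonnegative. When we integrate over $\theta_i\in[s,2s]$, they telescope to integrals of first differences over two intervals of length $\kappa s$. The average of $\Delta_i$ over $[s,2s]^2$ is therefore $O(\lambda\kappa^2s)=O(\kappa s/L)$.

We call $\theta\in[s,2s]^2$ *regular* if
$$\Delta_1(\theta)+\Delta_2(\theta)\le\kappa sL^{-1/2}.\tag{5.7}$$
By Markov's inequality, the other slopes occupy a fraction $O(L^{-1/2})$ of $[s,2s]^2$.

### 5.2 A Competitor on Two Scales

**Lemma 4 (Gain from the larger scale)** *Assume (5.2). If $\theta$ is regular, then*
$$\mathbb E\mathcal V\ge|Q|\,\tau(\theta)+c\,nL^{-3}.$$

*Proof* *Step 1: cutting off the cell solutions.* Let $\theta'\in[s/2,3s]^2$, let $y$ be the maximizer defining $\Phi_B(\theta')$, and put $v=\sum(Dy+\theta')_-$. We have
$$\langle\zeta_B,y\rangle\le\frac\lambda2\sum|Dy|,\qquad\sum|Dy|\le\sum Dy+2v+Cs\ell^2 .$$
Together with $\Phi_B\ge0$, this gives $(2\alpha-1-2\lambda)v+\frac\mu2\|y\|^2\lesssim\lambda s\ell^2$. Hence
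$$v\lesssim L^{-18}s\ell^2,\qquad\|y\|^2\lesssim L^{-30}.\tag{5.8}$$

Let $d_B$ be the distance to the outermost layer of pixels of $B$. Put $\psi=sd_B/2$ and
$$y^\circ=\operatorname{median}(-\psi,y,\psi),\qquad\text{so that}\qquad y-y^\circ=\operatorname{median}(y-\psi,0,y+\psi).$$
An increment of a median is at least the smallest increment of its three arguments. Since $|D\psi|\le s/2$, it follows that
$$(Dy^\circ+\theta')_-\le(Dy+\theta')_-,\qquad\big(D(y-y^\circ)\big)_-\le(Dy+\theta')_-+4s .$$

The function $y-y^\circ$ is supported on $Y=\{|y|>\psi\}$. Separating the pixels with $d_B\le L^{-6}\ell$ and using (5.8), we find
$$|Y|\lesssim L^{-6}\ell^2+\frac{\|y\|^2}{(sL^{-6}\ell)^2}\lesssim L^{-6}\ell^2 .$$
Therefore
$$\begin{aligned}F_{\theta'}(y)-F_{\theta'}(y^\circ)&\le\lambda\sum\big(|D(y-y^\circ)|-D(y-y^\circ)\big)\\&\lesssim\lambda(v+s|Y|)\lesssim L^{-4}s\ell^2 .\end{aligned}$$

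Since $y^\circ$ vanishes on the outermost layer, $\sum Dy^\circ=0$. Replacing the coefficient $2\alpha-1$ by $2\alpha$ costs at most $v$. Using also $\|y^\circ\|\lesssim L^{-15}$, we obtain
$$\langle\eta,y^\circ\rangle-2\alpha\sum(Dy^\circ+\theta')_-\ \ge\ \Phi_B(\theta')-CL^{-4}s\ell^2-CL^{-15}\|\eta1_B-\zeta_B\|.\tag{5.9}$$
This holds for every realization of the noise and all $\theta'\in[s/2,3s]^2$.

*Step 2: the larger scale.* As in lower bounds for random matchings (cf. [AKT84]), we add bumps whose signs follow the noise. Divide $Q$ into squares $G$ of side $k\ell$. Let $\sigma_G$ be the sign of $\sum_G\eta$, and let $d_G$ be the distance to the outermost layer of $G$. Put $g=\sigma_G\,\kappa s\,d_G$ on each $G$, and $g=0$ outside $Q$.

The noise on $G$ minus its mean is centred and independent of $\sigma_G$. The mean has expected absolute value $\asymp(k\ell)^{-1}$, and $\sum_Gd_G\asymp(k\ell)^3$. Hence
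$$\mathbb E\langle\eta,g\rangle\ge c\kappa s|Q|,\qquad\|g\|^2\le(\kappa sk\ell)^2|Q|\lesssim\kappa^2s|Q|.\tag{5.10}$$

On all but a fraction $O(1/k)$ of the cells, $g$ is affine with slope $\pm\kappa s\iota_i$. On these cells let $\theta_B$ be $\theta$ plus this slope. On the remaining cells let $\theta_B=\theta-\kappa s(1,1)$. In both cases $\theta+Dg\ge\theta_B$ inside $B$.

The slope $\theta_B$ depends only on the cell means, so it is independent of $\zeta_B$. Moreover $\sigma_G$ is symmetric. Thus $\ell^{-2}\mathbb E\Phi_B(\theta_B)$ equals $\tau(\theta)-\Delta_i(\theta)/2$ on cells of the first kind. On the other cells it is at least $\tau(\theta)-C\lambda\kappa s$. By (5.7) and $\lambda/k\le1/L$,
$$\sum_B\mathbb E\Phi_B(\theta_B)\ge|Q|\big(\tau(\theta)-C\kappa sL^{-1/2}\big).\tag{5.11}$$

*Step 3: assembling the competitor.* Let $y_B^\circ$ be the function from Step 1 for $\theta'=\theta_B$, and put $y=g+\sum_By^\circ_B$. This function vanishes outside $Q$ and on the outermost layer of $Q$. On bonds between cells we have $\theta+Dy=\theta+Dg>0$. Using $|t|=t+2t_-$ and $\sum Dy=0$, we get
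$$\mathrm{TV}(u_\theta+y)-\mathrm{TV}(u_\theta)\le2\sum_B\sum(Dy_B^\circ+\theta_B)_- .$$
Insert $y$ into (5.3), and use $R\le\alpha\mathrm{TV}$ and $\frac12\|y\|^2\le\|g\|^2+\sum_B\|y_B^\circ\|^2$. By (5.4) and (5.8)–(5.11),
$$\mathbb E\mathcal V\ge|Q|\big(\tau(\theta)+c\kappa s-C\kappa sL^{-1/2}\big).$$
Since $\kappa s|Q|\asymp nL^{-3}$, the lemma follows. ∎

### 5.3 A Dual Field for Infimal Convolution

The next lemma is where ICTV differs from GTV. A divergence-free field is orthogonal to every gradient. It therefore uses none of the second-order constraint of ICTV, however small $\beta$ may be.

**Lemma 5 (Gain of an accurate reconstruction)** *Assume (5.2). For every $\theta\in[s,2s]^2$,*
$$\mathbb E\mathcal V\le|Q|\,\tau(\theta)+CnL^{-4}+C\sqrt n\,L^{14}\big(\mathbb E\|e\|^2\big)^{1/2}.$$

*Proof* Every admissible field $p$ satisfies $R(\hat u)\ge\langle p,D\hat u\rangle$, and hence
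$$\mathcal V\le\langle\eta-D^Tp,e\rangle+\alpha\mathrm{TV}(u_\theta)-\langle p,Du_\theta\rangle.\tag{5.12}$$
We construct a field $p=T+P+p^\eta+K$ that is admissible with probability $1-O(n^{-8})$.

*Step 1: the noise inside $Q$.* Inside each cell let $m$ be the minimizer in (5.5), and put $r_B=\zeta_B+D^T(m-\lambda)$. By (5.5) and (5.6),
$$\sum_{\text{inside }B}\theta m\le\Phi_B(\theta),\qquad\|r_B\|^2\le2\mu\Phi_B(\theta)\lesssim L^{22}.\tag{5.13}$$
Set $m=\lambda$ on all remaining bonds $(x,x+\iota_i)$ with $x\in Q$. Let $\bar m_i$ be the average of $m_i(x)$ over $x\in Q$. By (5.6) and (5.13) we have $0\le\bar m_i\lesssim\lambda$. Define
$$T_i(x)=\big(\bar m_i-m_i(x)\big)1_Q(x).$$
Then
$$D^TT=\sum_B(\zeta_B-r_B)+D^T\big((\bar m-\lambda)1_Q\big).$$
The last term is $O(\lambda)$ and is supported on $O(n)$ pixels. With (5.4) and (5.13) we obtain
$$\mathbb E\|\eta1_Q-D^TT\|^2\lesssim nL^{28}.\tag{5.14}$$

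We claim that, with probability at least $1-2n^{-10}$,
$$\langle T,Dz\rangle\lesssim\sqrt n\,L^{10}\,\mathrm{TV}^2(z)\quad\text{for all }z.\tag{5.15}$$
The planar Sobolev inequality, applied to piecewise constant functions, gives $\|y-\bar y\|\lesssim\sum|Dy|$ on a cell, where $\bar y$ is the mean. By duality, every array $r$ with mean zero on a cell equals $D^T$ of a field inside the cell that is bounded by $C\|r\|$.

Apply this to $r_B$, and recall that $\zeta_B=D^Tp^\circ$. We obtain a field $m'$, which differs from $m$ only inside the cells, such that
$$D^Tm'=D^Tm,\qquad|m'|\lesssim L^{11}.$$
Its restrictions to the cells are independent and identically distributed. Testing with $x_i$ shows that $m_i'$ also has average $\bar m_i$. Therefore
$$\langle T,Dz\rangle=\sum_i\sum_{x\in Q}\big(\bar m_i-m_i'(x)\big)D_iz(x).$$

Regard $m_i'$ as an array on $Q$, and split it into $m'_i-\mathbb Em'_i$ and $\mathbb Em_i'$.

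- By Hoeffding's lemma and the independence of the cells, $(m'_i-\mathbb Em'_i)/(C\ell L^{11})$ satisfies the hypothesis of Lemma 2 on $Q$. So, with probability at least $1-n^{-10}$, the first part minus its average is $D^T$ of a field inside $Q$ bounded by $C\ell L^{25/2}$.
- The second part is the same on every cell. After its average is subtracted, it has mean zero on each cell. By the duality above it is then $D^T$ of a field bounded by $C\ell L^{11}$.

Pairing with $D_iz$ bounds the $i$-th summand by $C\ell L^{25/2}\,\mathrm{TV}(D_iz)$. This proves (5.15).

*Step 2: a divergence-free field.* Put $t_i=\alpha-\bar m_i-L^{-4}\in[0,\alpha]$. Let $A$ and $H$ be the continuous piecewise affine functions with nodes $0,\ i_0,\ i_0+|I|,\ n$. At these nodes $A$ takes the values $0,1,1,0$, and $H$ takes the values $0,-|I|/2,|I|/2,0$. Define
$$\Psi(x)=t_1A(x_1)H(x_2)-t_2H(x_1)A(x_2),$$
$$P_1(x)=\Psi(x)-\Psi(x-\iota_2),\qquad P_2(x)=\Psi(x-\iota_1)-\Psi(x).$$
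Since $\Psi$ vanishes on the boundary of $[0,n]^2$, we have $D^TP=0$.

In the rows meeting $Q$ we have $P_1=t_1A(x_1)\in[0,t_1]$. In particular $P_1=t_1$ on all horizontal bonds touching $Q$. In the other rows $|P_1|\le\alpha/4$ and $|D_1P_1|\lesssim\alpha/n$, because $|I|\le n/100$. The analogous statements hold for $P_2$ in the columns.

*Step 3: the noise outside $Q$.* Tile the eight outer blocks by rectangles whose sides are comparable to $\sqrt n\,L^{-6}$ and $\sqrt n\,L^6$. In the four blocks that share a side with $Q$, place the long sides parallel to that side. There are $O(n)$ tiles, so Lemma 2 gives
$$\eta1_{\Omega\setminus Q}=\eta_0+D^Tp^\eta,\qquad\mathbb E\|\eta_0\|^2\lesssim n.\tag{5.16}$$
The field $p^\eta$ vanishes on $S$ and inside $Q$. With probability at least $1-n^{-8}$ it satisfies
$$|p^\eta|\le L^8,\qquad[p^\eta]\le\sqrt n\,L^{14}.$$
On the same event, $|p_1^\eta|\le L^{-4}$ in the rows meeting $Q$, and $|p^\eta_2|\le L^{-4}$ in the columns meeting $Q$.

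*Step 4: the interface.* We define a field $K^+\ge0$ that raises $T+P+p^\eta$ to the value $\alpha$ on $S$. We describe it in the rows; the columns are treated in the same way.

In a row meeting $Q$, put $K_1^+=\alpha-T_1-P_1$ on the two interface bonds and $K_1^+=0$ elsewhere. The two values are $\bar m_1+L^{-4}$ and $\lambda+L^{-4}$. In any other row put
$$K_1^+=(\alpha-L^8-P_1)\Big(1-\frac d{\lceil\alpha^2\rceil}\Big)_++L^8\,1_{\{d=0\}},$$
where $d$ is the distance to the nearest interface bond in that row.

On the event of Step 3, the sum $T+P+p^\eta+K^+$ has the following values:

- it equals $\alpha$ on $S$;
- it equals $\alpha-L^{-4}-m\in[-\alpha,\alpha]$ on the bonds inside $Q$;
- it lies in $[-\alpha/2,\alpha]$ on all other bonds.

In each row, $K_1^+$ has sum $O(\alpha^3)$. By (5.2) and Step 2, its squared increments have sum $O(L^{16})$.

To make the row sums vanish, fix a symmetric triangular profile of mass one on $n/8\le x_1\le n/4$. Subtract from $K_1^+$ this profile multiplied by the row sum of $K_1^+$, and call the result $K_1$. The subtracted term is supported away from $Q$ and $S$. By (5.2) its height is $O(\alpha^3/n)\le\alpha/2$, and its squared increments have sum $O(\alpha^6/n^3)=O(1)$. We obtain
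$$[K]\lesssim\alpha^3,\qquad\|D^TK\|^2\lesssim nL^{16}.\tag{5.17}$$
Moreover $p=T+P+p^\eta+K$ satisfies $|p|\le\alpha$.

*Step 5: conclusion.* Suppose that the events of Steps 1 and 3 occur. Since $\langle P,Dz\rangle=0$, the estimates (2.5), (5.15), (5.17) and (5.2) give
$$\langle p,Dz\rangle\le C\big(\sqrt n\,L^{14}+\alpha^3\big)\mathrm{TV}^2(z)\le\gamma\,\mathrm{TV}^2(z).$$
Thus $p$ is admissible for ICTV, and also for ROF.

The values listed in Step 4 and (5.13) yield
$$\begin{aligned}\alpha\mathrm{TV}(u_\theta)-\langle p,Du_\theta\rangle&=\sum_{\text{inside }Q}\theta\,(m+L^{-4})\\&\le\sum_B\Phi_B(\theta)+Cs|Q|\big(L^{-4}+\lambda/\ell\big).\end{aligned}$$
The right-hand side is nonnegative, and its expectation is at most $|Q|\tau(\theta)+CnL^{-4}$.

By (5.14), (5.16) and (5.17), we have $\mathbb E\|\eta-D^Tp\|^2\lesssim nL^{28}$. We insert these bounds into (5.12) and apply the Cauchy–Schwarz inequality.

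On the exceptional event we use $\mathcal V\le\frac12\|\eta\|^2+\alpha\mathrm{TV}(u_\theta)$ instead. Since this event has probability $O(n^{-8})$ and $\alpha\mathrm{TV}(u_\theta)\lesssim n^{3/2}$, it contributes $O(1)$. ∎

### 5.4 The Lower Bound

**Theorem 3** *Consider ICTV or ROF with arbitrary deterministic weights $\alpha,\beta>0$. For all slopes $\theta\in[s,2s]^2$ outside a set of relative measure $O(L^{-1/2})$, which may depend on the weights, the piecewise affine image (5.1) satisfies*
$$\frac1N\,\mathbb E\|\hat u-u_\theta\|^2\ge N^{-1/2}L^{-40}.$$
*In particular, $\mathcal R_{\rm ICTV},\mathcal R_{\rm ROF}\ge N^{-1/2}L^{-40}$.*

*Proof* Let $\Theta$ be the set of slopes with $\mathbb E\|e\|^2\le nL^{-40}$. If $\Theta$ is empty, there is nothing to prove. Otherwise Lemma 3 shows that the weights satisfy (5.2).

If some $\theta\in\Theta$ were regular, Lemmas 4 and 5 would give
$$c\,nL^{-3}\le CnL^{-4}+CnL^{-6},$$
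which is false for large $n$. Hence $\Theta$ contains no regular slope, and its relative measure is $O(L^{-1/2})$. ∎

Corollary 1 and Theorem 2 prove (1.2). Proposition 1 and Theorem 3 prove (1.3).

## 6 Conclusion and future directions

Although ICTV and GTV coincide in one dimension, their discrete anisotropic versions converge at different rates on piecewise smooth block images. Up to logarithms, the worst-case error of optimally tuned ICTV equals that of ROF and exceeds that of GTV by the factor $N^{1/7}$. The proof traces the difference to the divergence-free dual fields that ICTV admits regardless of $\beta$.

The analysis also explains why the weights of GTV are delicate. In pixel units, and up to logarithms, three errors compete: $n/\alpha^2$ from fluctuations along edges, $n\alpha^3/\gamma$ from distortion near edges, and $\gamma$ from the loss of smooth detail. They balance at $\alpha\approx n^{1/7}$ and $\beta\approx n^{4/7}$.

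Our results are asymptotic, and we have not optimized the logarithmic factors. They do not cover isotropic norms, data-dependent weights, or the Bregman iterations proposed in [BBBM13]. It would be particularly interesting to know whether Bregman iteration raises the exponent of GTV from $9/14$ to $2/3$ when all edges have contrast bounded from below.
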